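# Discrete Weight Vectors and General Input Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

For isotropic inputs, Gardner's volume bounds the capacity of a perceptron whose weight vector is confined to any set of $L^N$ points. We ask whether another input distribution can do better. Patterns are independent, carry random labels, and must be stored with some fixed positive stability. Inputs have length $\sqrt N$ and a bounded second moment matrix. In this setting the answer is no whenever two independent inputs satisfy $\langle(\xi^T\xi')^4\rangle=o(N^3)$. Nothing further is assumed about their components. The rate is sharp. Once a moment of order $N^3$ is allowed, every load below Schläfli's capacity 2 is reached by suitable white inputs and only $10^N$ weight vectors.

## 1 Capacity with discrete weight vectors

A unit vector $J\in\mathbb R^N$ stores a training set $\{(\xi^\mu,\tau^\mu)\}_{\mu=1}^P$ with stability $\kappa$ if $\tau^\mu J^T\xi^\mu\ge\kappa$ for all $\mu$. We take $P=\lfloor\alpha N\rfloor$. The inputs are independent copies of a random vector $\xi$, and the labels are fair signs, independent of each other and of the inputs.

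Let $J$ be restricted to a set $\mathbb L$ of at most $L^N$ vectors, chosen before the training set is drawn. Two bounds then hold for every input distribution: Schläfli's count gives $\alpha\le2$, and counting the elements of $\mathbb L$ gives $\alpha\le\log_2L$. A third bound comes from Gardner's entropy [5],
$$
S(\alpha)=\inf_{0\le q<1}\Big\{\frac12\Big(\frac q{1-q}+\ln(1-q)\Big)+\alpha\,\mathcal E(q)\Big\},\qquad
\mathcal E(q)=\Big\langle\ln H\Big(-z\sqrt{\tfrac q{1-q}}\Big)\Big\rangle_z .
$$
Here $z$ is a standard Gaussian and $H(y)=\Pr(z>y)$. The two summands are the entropy term and the energy term.

Urbanczik [16] observed that for isotropic inputs $\mathbb L$ may be rotated at random. This bounds the fractional moments of the number of solutions by those of $L^N$ times the Gardner volume. For moments of small order the resulting bound on the capacity is
$$
\alpha_L=\inf\{\alpha:S(\alpha)<-\ln L\}.
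$$
For instance $\alpha_2\approx0.847$; see also [1]. On $(0,2)$ the function $S$ is continuous and strictly decreasing. Using $H(y)\le e^{-y^2/2}$ for $y\ge0$ and choosing $q=\alpha/2$ gives $S(\alpha)\le\frac12+\frac12\ln(1-\alpha/2)$. So $\alpha_L<2$ for every $L$.

This bound is attained. For independent fair $\pm1$ components and loads below capacity, Shcherbina and Tirozzi [15] proved that $N^{-1}$ times the logarithm of the volume at stability $\kappa\geq0$ converges in probability to Gardner's expression. That expression tends to $S(\alpha)$ as $\kappa\to0$. Hence for $\alpha<\alpha_L$, a set of $L^N$ random unit vectors typically contains a solution of fixed positive stability.

The next section of [16] reports an argument of Opper. The field $J^T\xi$ is Gaussian for typical $J$ if $\|\xi\|^2$ is selfaveraging and the overlap $\xi^T\xi'$ of two independent inputs is small compared with $N$. As noted there, the solutions might lie among the atypical $J$. Read together, the two sections suggest a question. *Is $\alpha_L$ a bound for all such inputs, or can inputs and weight set be matched so as to beat it?*

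We assume throughout that, for a constant $\Lambda\geq1$,
$$
\|\xi\|^2=N,\qquad\langle\xi\xi^T\rangle\le\Lambda\mathbf 1, \tag{1}
$$
and call such inputs white if $\langle\xi\xi^T\rangle=\mathbf 1$. Eq. (1) gives $\langle(\xi^T\xi')^2\rangle\le\Lambda N$, so Opper's conditions hold. It also gives $\langle(\xi^T\xi')^4\rangle\le\Lambda N^3$. The answer turns on a slight strengthening of this last bound:
$$
\langle(\xi^T\xi')^4\rangle=o(N^3). \tag{2}
$$

**Theorem 1.** *Let $\alpha>0$ and $S'>S(\alpha)$. There are $\gamma,c>0$, depending only on $\alpha$ and $S'$, with the following property. Assume (1) and (2), fix $\kappa>0$, and let $N$ be large. For every probability measure $\nu$ on the unit sphere, with probability at least $1-e^{-cN}$,*
$$
\nu\{J:\ \tau^\mu J^T\xi^\mu\ge\kappa\text{ for all but at most }\gamma N\text{ patterns}\}\le e^{NS'} .
$$
*In particular, if $\alpha>\alpha_L$ and $|\mathbb L|\le L^N$, the probability that some $J\in\mathbb L$ stores the training set with stability $\kappa$ is exponentially small.*

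**Theorem 2.** *(i) For every $\alpha<2$ there are $\kappa>0$, white inputs and sets $\mathbb L$ of at most $10^N$ unit vectors such that, with probability tending to 1, some $J\in\mathbb L$ stores the training set with stability $\kappa$.*

*(ii) For every $L>10$ and $c>0$ the same holds at some load $\alpha>\alpha_L$, with $|\mathbb L|\le L^N$ and white inputs satisfying $\langle(\xi^T\xi')^4\rangle\le cN^3$ for large $N$.*

Earlier work on general inputs aims at equality with a Gaussian model. Montanari and Saeed [10] assume a central limit theorem on the whole weight set. Gerace et al. [6] treat Gaussian mixtures with random labels. Wen et al. [17] show for random features that a non-Gaussian part of the field must sometimes be retained. Free energy formulas are now available for Gaussian patterns [12] and for a Gaussian mixture model [4].

Condition (2) does not even imply the concentration of quadratic forms which underlies the Marchenko–Pastur law [18]. For example, let $\xi$ point in a random direction within one of $N/b$ coordinate blocks of size $b$. Then (2) holds as soon as $b\to\infty$. So Theorem 1 is a statement of extremality, and its proof must cope with fields whose variances and overlaps change from input to input.

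## 2 The distribution of the fields

In Sections 2–4 we assume (1) and (2). Put $x=\tau\xi$. Brackets without a subscript average over $x$, and $\|\cdot\|_F$ is the Frobenius norm. Define $\epsilon$ by $\langle(\xi^T\xi')^4\rangle=\epsilon^4N^3$, so that $N^{-1}\le\epsilon^4\to0$.

Fix $\eta>0$, and let the integer $k=k_N\to\infty$ satisfy $2^k\epsilon^{1/8}\to0$. Section 3 adds one more condition of slow growth on $k$, which involves only $\epsilon$ and $\eta$. Constants $C$ depend on neither $N$ nor $k$.

### 2.1 Local covariances

We first replace $xx^T$ by a matrix of much smaller norm which has nearly the same weighted averages.

**Lemma 1.** *There are positive semidefinite matrices $\Sigma_x^\pm$, even in $x$, such that $\Sigma_x=\Sigma_x^+-\Sigma_x^-$ and $M_w=\langle w(x)(xx^T-\Sigma_x)\rangle$ satisfy, for large $N$ and all complex functions $|w|\le1$,*
$$
\|\Sigma^\pm_x\|_F\le\epsilon N,\qquad\langle\Sigma^\pm_x\rangle\le2^k\Lambda\mathbf 1,\qquad\|M_w\|_F^2\le\Lambda N/k. \tag{3}
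$$

*Proof.* Let $T$ be the operator on $L^2$ of the law of $x$ with kernel $(x^Tx')^2/(\Lambda N)$. It is positive semidefinite, preserves positivity, and has $T1\le1$. So its spectrum lies in $[0,1]$. Moreover
$$
\|\langle wxx^T\rangle\|_F^2=\Lambda N\langle\bar w\,Tw\rangle,\qquad
\langle\|T(xx^T)\|_F^2\rangle=\Lambda N\operatorname{Tr}T^3\le\Lambda N\operatorname{Tr}T^2\le\epsilon^4N^2,
$$
where $T$ acts entrywise on matrices.

Write $1-(1-T)^k=T_+-T_-$, collecting the odd powers of $T$ in $T_+$ and the even ones in $T_-$. Neither has a constant term, and the coefficients of each sum to at most $2^k$. Let $B$ be the set on which one of $\|T_\pm(xx^T)\|_F$ exceeds $\epsilon N$. By Markov's inequality $\Pr(B)\le2\cdot4^k\epsilon^2$.

Set $\Sigma^\pm_x=1_{B^c}T_\pm(xx^T)$. The first two bounds follow. For the third,
$$
M_w=\big\langle[(1-T)^kw+(T_+-T_-)(w1_B)]\,xx^T\big\rangle .
$$
Since $t(1-t)^{2k}\le1/(2k)$ on $[0,1]$, we get $\|M_w\|_F\le\sqrt{\Lambda N}\,[(2k)^{-1/2}+\Pr(B)^{1/2}]$. ∎

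### 2.2 Counting by decoding

A function of the weights takes few distinct values if it can be recovered from a very noisy copy of them. The argument is the Gaussian shift familiar from the dual Sudakov inequality; compare [9]. Let $z_\sigma\sim\mathcal N(0,\sigma^2\mathbf 1/N)$.

**Lemma 2.** *Let $\Gamma,\hat\Gamma$ be continuous maps from $\mathbb R^N$ to a normed space, with $\mathbb E\|\hat\Gamma(u+z_\sigma)-\Gamma(u)\|\le\delta$ whenever $\|u\|\le r$. Then $\{\Gamma(u):\|u\|\le r\}$ contains a $4\delta$-net with at most $4e^{Nr^2/\sigma^2}$ points.*

*Proof.* If the points $\Gamma(u_i)$ are more than $4\delta$ apart, the sets $B_i=\{y:\|\hat\Gamma(y)-\Gamma(u_i)\|\le2\delta\}$ are disjoint. By the Markov and Cauchy–Schwarz inequalities,
$$
\tfrac14\le\Pr(u_i+z_\sigma\in B_i)^2\le e^{Nr^2/\sigma^2}\Pr(z_\sigma\in B_i).
$$
Now sum over $i$. ∎

For $A=\Sigma_x^\pm$ and $\sigma^2=\epsilon^{-1/2}$, the first bound in (3) gives
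$$
\begin{aligned}
&\mathbb E\Big[(u+z_\sigma)^TA(u+z_\sigma)-\tfrac{\sigma^2}N\operatorname{Tr}A-u^TAu\Big]^2\\
&\qquad=\frac{4\sigma^2\|Au\|^2}N+\frac{2\sigma^4\|A\|_F^2}{N^2}\le4\epsilon^{1/2}(1+u^TAu).
\end{aligned}\tag{4}
$$
Fix $r\ge1$. Apply Lemma 2 in $L^1$ and polarize. We obtain a set $\mathcal Q$ of even functions, bounded by $CN$, with $\ln|\mathcal Q|\le C\epsilon^{1/2}N$. It approximates every function $y^T\Sigma_xu$ with $\|y\|,\|u\|\le r$ in $L^1$, to within $C2^{k/2}\epsilon^{1/4}=o(1)$.

Call a sequence of sets $A\subset\mathbb R^N$ *thin* if $\mathbb E\sup_{t\in A}|g^Tt|=o(\sqrt N)$ for a standard Gaussian vector $g$. The closed absolutely convex hull $\operatorname{co}A$ of a thin set is thin. It stays thin when multiplied by a factor that diverges slowly enough. By Sudakov's inequality, a thin set has an $o(1)$-net with $e^{o(N)}$ points.

Let $A_0$ consist of the vectors $M_wu$, where $\|u\|\le r$ and $w$ is one of
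$$
1_{f>0},\qquad1_{f\le0},\qquad\eta/(\eta+f_+),\qquad f\in\mathcal Q .
$$
These $M_w$ have operator norm at most $C2^k$. By Gaussian concentration, $\mathbb E\max_w\|M_wg\|\le\sqrt{\Lambda N/k}+C2^k\epsilon^{1/4}\sqrt N$. So $A_0$ is thin.

The deviation of the fields from a Gaussian law is measured, as in Stein's method, by
$$
G_w(u)=\big\langle w(x)\,(ix+\Sigma_xu)\,e^{iu^Tx}\big\rangle .
$$

**Lemma 3.** *Let $\mathcal W$ be a family of functions $|w|\le1$ which has an $N^{-2}$-net of size $e^{o(N)}$ in the supremum norm. Then the real and imaginary parts of the $G_w(u)$, for $w\in\mathcal W$ and $\|u\|\le r$, form a thin set.*

*Proof.* Since $\|G_w(u)\|\le CN\sup|w|$, we may replace $\mathcal W$ by its net. By (3),
$$
\langle\|\Sigma_xy\|^2\rangle\le C2^k\epsilon N\|y\|^2. \tag{5}
$$
Put $w'=we^{iy^Tx}$. The Jacobian of $G_w$ at $y$ is $-M_{w'}+i\langle w'\Sigma_xy\,x^T\rangle$. By (1), $\|\langle\phi x\rangle\|^2\le\Lambda\langle|\phi|^2\rangle$ for scalar $\phi$. So the squared Frobenius norm of the Jacobian is at most $CN(k^{-1}+2^k\epsilon\|y\|^2)$.

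Take $\sigma^2=\frac12\ln k$. By the Gaussian Poincaré inequality, the total variance of $e^{\sigma^2/2}G_w(u+z_\sigma)$ is at most
$$
Ck^{1/2}\sigma^2\big(k^{-1}+2^k\epsilon(r^2+\sigma^2)\big)=o(1).
$$
Because $\|x\|^2=N$, its mean is
$$
G_w(u)+\frac{i\sigma^2}N\big\langle we^{iu^Tx}\Sigma_xx\big\rangle .
$$
By (5) the last term has norm at most $C\sigma^2(2^k\epsilon)^{1/2}=o(1)$. Lemma 2, applied for each $w$, now shows that our set contains an $o(1)$-net with $e^{o(N)}$ points.

These points may be long, so one more step is needed. For a unit vector $y$, choose $f\in\mathcal Q$ close to $y^T\Sigma_xu$. Then
$$
\langle|y^T\Sigma_xu|\rangle=\langle(1_{f>0}-1_{f\le0})\,y^T\Sigma_xu\rangle+o(1)\le\Lambda r+2\sup_{t\in A_0}|y^Tt|+o(1).
$$
Hence $|y^TG_w(u)|\le C\|y\|+2\sup_{t\in A_0}|y^Tt|$ for all $y$. By the separation theorem, each net point is the sum of an element of $2\operatorname{co}A_0$ and a vector of length at most $C$. A set of $e^{o(N)}$ bounded vectors is thin, and so is a ball of radius $o(1)$. ∎

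### 2.3 Cells in weight space

We can now divide weight space into a subexponential number of cells. Within a cell the fields share one threshold and otherwise have a mixture of Gaussian laws.

**Proposition 4.** *The unit sphere can be partitioned into $e^{o(N)}$ cells with the following properties. To each cell belong a vector $v$ with $\|v\|\le1$ and an even function $s(x)\ge0$ with $\langle s\rangle\le\Lambda+o(1)$. To each $J$ in the cell belongs a vector $u$ with*
$$
\|u\|\le1,\qquad\|J-v-u\|=o(1),\qquad\langle|u^T\Sigma_xu-s|\rangle=o(1). \tag{6}
$$
*Put $W=\langle xx^T/(s+\eta)\rangle$. Fix $n$ and real $t_0,\dots,t_n$, and let $y=\sum_{a=1}^nt_au^a$, with $u^1,\dots,u^n$ from one cell. Then*
$$
\langle(y^T\Sigma_xy)_-\rangle=o(1),\qquad y^TWy=\Big\langle\frac{y^T\Sigma_xy}{s+\eta}\Big\rangle+o(1), \tag{7}
$$
$$
\big\langle e^{it_0v^Tx+iy^Tx}\big\rangle=\big\langle e^{it_0v^Tx-(y^T\Sigma_xy)_+/2}\big\rangle+o(1). \tag{8}
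$$
*All errors are uniform in the cell and in the vectors chosen from it.*

*Proof.* We use an energy increment, as in the decomposition theorems surveyed in [7]. Let $r$ be an integer and $K_0=\operatorname{co}A_0$. Given a thin set $K_l$, choose an $o(1)$-net $V_l$, of size $e^{o(N)}$, in its intersection with the unit ball. The functions
$$
\exp(itv^Tx-\theta f_+),\qquad|t|\le r,\quad0\le\theta\le1,\quad v\in V_l,\quad f\in\mathcal Q,
$$
satisfy the hypothesis of Lemma 3, since a grid of polynomial size suffices for $t$ and $\theta$. Let $A_{l+1}$ be the union of $K_l$ with the resulting thin set. Put $K_{l+1}=c_l\operatorname{co}A_{l+1}$, where $c_l\ge1$ diverges with $N$ so slowly that $K_{l+1}$ is thin.

Carry out $r$ such steps. All estimates hold for each fixed $r$. By a diagonal argument they also hold, uniformly in $l<r$, when $r\to\infty$ slowly enough.

Let $p_l$ be the point of $K_l$ nearest to $J$. Both $p_l$ and $J-p_l$ have length at most 1. The $K_l$ are convex and increasing, so
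$$
\|p_{l+1}-p_l\|^2\le\|J-p_l\|^2-\|J-p_{l+1}\|^2 .
$$
Hence $\|p_{l+1}-p_l\|^2\le1/r$ for some $l<r$. Put $u=J-p_{l+1}$. Choose $v\in V_l$ close to $p_l$, and $f_0\in\mathcal Q$ close to $u^T\Sigma_xu$. The cell of $J$ is labelled by $(l,v,f_0)$, and we set $s=(f_0)_+$.

For $t\in K_{l+1}$ we have $u^Tt\le u^Tp_{l+1}\le1$. Therefore
$$
\sup_{t\in A_{l+1}}|y^Tt|\le c_l^{-1}\sum_{a=1}^n|t_a|=o(1). \tag{9}
$$
In particular $\langle w\,y^T\Sigma_xy\rangle=\langle w\,(y^Tx)^2\rangle+o(1)$ for all $w$ used in defining $A_0$.

Let $f\in\mathcal Q$ approximate $y^T\Sigma_xy$. The choice $w=1_{f\le0}$ gives the first part of (7), and with it the last part of (6). The choice $w=\eta/(\eta+s)$ gives the second part of (7). The choice $y=u$, $w=1_{f_0>0}$ bounds $\langle s\rangle$.

Finally let $w_\theta=\exp(it_0v^Tx-(1-\theta^2)f_+/2)$. Since $f_+$ also approximates $y^T\Sigma_xy$, Eq. (9) gives
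$$
\frac d{d\theta}\big\langle w_\theta e^{i\theta y^Tx}\big\rangle=y^TG_{w_\theta}(\theta y)+o(1)=o(1).
$$
Integrating from 0 to 1 yields (8). ∎

## 3 The energy term

Fix $\beta,\kappa>0$. Let $F$ be smooth and nondecreasing, equal to $e^{-\beta}$ on $(-\infty,0]$ and to 1 on $[\kappa,\infty)$. Put $C_F=\sup F'/F$ and
$$
\mathcal E_\beta(q)=\Big\langle\ln\Big[e^{-\beta}+(1-e^{-\beta})H\Big(-z\sqrt{\tfrac q{1-q}}\Big)\Big]\Big\rangle_z .
$$
This function extends continuously to $q=1$, with value $-\beta/2$.

### 3.1 Broken replica symmetry

For an arbitrary weight set we cannot assume replica symmetry. We show instead that, at a given mean overlap, breaking it can only lower the energy term.

Let $R=(R_{ab})_{a,b\ge1}$ be a symmetric array with entries in $[-1,1]$ and unit diagonal. Let $f$ be smooth, with bounded derivatives and values in $[e^{-\beta},1]$. Define
$$
\mathcal A(f,R)=-\sum_{n\ge1}\frac1n\Big\langle\prod_{a\le n}\big(1-f(X_a)\big)\Big\rangle_X .
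$$
In the $n$-th term, $X$ is a centred Gaussian vector whose covariance is the positive semidefinite part of $(R_{ab})_{a,b\le n}$. The series converges uniformly.

A random array satisfies the Ghirlanda–Guerra identities if
$$
\mathbb E[\phi\,c_{1,n+1}]-\frac1n\mathbb E[\phi]\,\mathbb E[c_{12}]-\frac1n\sum_{a=2}^n\mathbb E[\phi\,c_{1a}]=0 \tag{10}
$$
for $c_{ab}=R_{ab}^p$, all $n,p\ge1$, and all bounded functions $\phi$ of $(R_{ab})_{a,b\le n}$.

We use the following facts from [13, Theorem 1.7 and Chapter 2]. If $R$ is exchangeable, positive semidefinite and satisfies (10), then $R_{12}\ge0$. The law of $R$ is determined by $\zeta(t)=\Pr(R_{12}\le t)$ and depends on it continuously. If $\zeta$ is a step function, the overlaps are those of a Ruelle cascade. The cascade recursion then gives $\mathbb E\mathcal A(f,R)=\Phi(0,0)$, where
$$
\partial_t\Phi+\tfrac12\Phi''+\tfrac12\zeta(t)\Phi'^2=0,\qquad\Phi(1,\cdot)=\ln f. \tag{11}
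$$

**Lemma 5.** *For such an array, with $q=\mathbb ER_{12}$,*
$$
\mathbb E\mathcal A(f,R)\le\Big\langle\ln\big\langle f(\sqrt q\,z_0+\sqrt{1-q}\,z_1)\big\rangle_{z_1}\Big\rangle_{z_0},
$$
*where $z_0,z_1$ are independent standard Gaussians.*

*Proof.* By continuity we may take $\zeta$ to be a step function. The right side is the value of $\Phi(0,0)$ when $\zeta$ is replaced by $1_{t\ge q}$. Put $\Delta=1_{t\ge q}-\zeta$ and solve (11) with $\zeta_\theta=\zeta+\theta\Delta$.

As in [2], let $dY_t=\zeta_\theta(t)\Phi'(t,Y_t)\,dt+dB_t$, with $B$ a Brownian motion and $Y_0=0$. Differentiating (11) in space shows that $\Phi'(t,Y_t)$ is a martingale. Differentiating in $\theta$ gives
$$
\partial_\theta\Phi(0,0)=\frac12\int_0^1\Delta(t)\,\mathbb E\,\Phi'(t,Y_t)^2\,dt .
$$
The expectation is nondecreasing in $t$. The function $\Delta$ has integral zero, is nonpositive before $q$ and is nonnegative afterwards. So the derivative is nonnegative. ∎

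### 3.2 Adding one pattern

Lemma 5 is needed for the overlaps measured by $\Sigma_x$, and these depend on $x$. We enforce (10) at $o(N)$ sampled inputs and show that this is enough.

Fix a cell. For $J,J'$ in it put $D_x^\pm(J,J')=(u-u')^T\Sigma_x^\pm(u-u')$. Let $m=\lceil\epsilon^{1/4}N\rceil$ and $\lambda=\epsilon^{-1/16}$, and draw independent copies $\tilde x_1,\dots,\tilde x_m$ of $x$. Given these, let $h_{jpp'}$, for integers $p,p'\ge0$, be independent centred Gaussian processes on the cell with covariances $\exp(-pD^+_{\tilde x_j}-p'D^-_{\tilde x_j})$. With independent $\omega_{jpp'}$, uniform on $[1,2]$, set
$$
\mathcal P(J)=\lambda\sum_{j\le m}\sum_{p,p'\ge0}2^{-p-p'}\omega_{jpp'}\,h_{jpp'}(J).
$$
Its variance is at most $8\lambda^2m=o(N)$.

Let $\rho$ be a finitely supported probability measure on the cell. Write $\Omega$ for the average under the probability measure proportional to $e^{\mathcal P}\rho$, and let $J^1,J^2,\dots$ be replicas drawn from that measure. The symbol $\mathbb E$ averages over all randomness.

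**Proposition 6.** *Fix $\hat q\ge0$ and let $\Gamma_\beta=\max_{0\le q\le1}\{\mathcal E_\beta(q)-\frac{\hat q}2(1-q)\}$. For an independent input $x$, uniformly in the cell and in $\rho$,*
$$
\mathbb E\ln\Omega\big(F(J^Tx)\big)-\frac{\hat q}4\,\mathbb E\,(u^1-u^2)^TW(u^1-u^2)\le\Gamma_\beta+C_F\sqrt\eta+o(1). \tag{12}
$$

*Proof.* It suffices to treat an arbitrary sequence of cells and measures, and we may pass to subsequences.

*Reduction to overlaps.* Write $D^\pm_{ab}(x)=D^\pm_x(J^a,J^b)$. Let $R_{ab}(x)$ be the number $1-(D^+_{ab}-D^-_{ab})/(2(s+\eta))$, clipped to $[-1,1]$. By (6), and by (7) applied to $u^a\pm u^b$,
$$
\big\langle|(s+\eta)R_{ab}-\eta-(u^a)^T\Sigma_xu^b|\big\rangle=o(1).
$$
So (7) gives $\langle(\sum t_at_bR_{ab})_-\rangle=o(1)$ for each fixed $t$. As $R$ is bounded, each finite corner of $R$ differs from its positive semidefinite part by $o(1)$ in probability. Also by (7),
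$$
(u^1-u^2)^TW(u^1-u^2)=2\langle1-R_{12}\rangle+o(1).
$$

Add one common Gaussian $\sqrt\eta\,z$ to all fields. This changes $\ln\Omega(F)$ by at most $C_F\sqrt\eta\,|z|$. By (6) and (8), with $t_0=\sum_{a\geq1}t_a$, the vectors
$$
\big((J^a)^Tx+\sqrt\eta\,z\big)_{a\le n}\qquad\text{and}\qquad\big(v^Tx+\sqrt{s+\eta}\,X_a\big)_{a\le n}
$$
have asymptotically equal characteristic functions. Both are tight, so bounded continuous functions of them have asymptotically equal means.

Now expand $\ln\Omega(F)=-\sum_nn^{-1}\Omega(1-F)^n$. The left side of (12) is at most $\mathbb E\Psi(v^Tx,s(x),R(x))+C_F\sqrt\eta+o(1)$, where
$$
\Psi(\vartheta,s,R)=\frac12\sum_\pm\mathcal A(f_\pm,R)-\frac{\hat q}2(1-R_{12}),\qquad f_\pm(y)=F(\pm\vartheta+\sqrt{s+\eta}\,y).
$$
We could symmetrize in $\vartheta$ because $x$ is symmetric while $s$ and $R$ are even. The function $\Psi$ is bounded and continuous.

*Replacing $x$ by $\tilde x_1$.* Fix $n$ and let $U=(u^a-u^b+z_\sigma^{ab})_{a<b\le n}$, with independent noises and $\sigma^2=\epsilon^{-1/2}$. Comparing the conditional law of $U$ with that of the noise alone bounds the mutual information:
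$$
I(U;\tilde x_1,\dots,\tilde x_m)\le n^2N/\sigma^2 .
$$
The $\tilde x_j$ are independent and enter symmetrically. So, as in [3], $I(U;\tilde x_1)\le n^2N/(m\sigma^2)=o(1)$. By Pinsker's inequality, the pairs $(U,\tilde x_1)$ and $(U,x)$ can be coupled to agree with probability $1-o(1)$.

By (4), either pair determines its own $D^\pm_{ab}$ up to an error $\epsilon^{1/8}(1+D^\pm_{ab})^{1/2}$, with probability $1-o(1)$. By (3), $D^\pm_{ab}(x)\le3^k$ with probability $1-o(1)$. Hence with probability $1-o(1)$ we have $D^\pm_{ab}(\tilde x_1)\le4^k$, and the coupled values differ by $O(2^k\epsilon^{1/8})=o(1)$.

Thus $x$ may be replaced by $\tilde x_1$ in $\mathbb E\Psi$, and $R(\tilde x_1)$ is asymptotically positive semidefinite as well.

*The identities.* Condition on all $\tilde x_j$, all $\omega_{jpp'}$, and the processes with $j\ge2$. Consider the left side of (10) under this conditioning, with $|\phi|\le1$ and $c_{ab}=\exp(-pD_{ab}^+(\tilde x_1)-p'D_{ab}^-(\tilde x_1))$. The appendix shows that its mean absolute value is at most $C_{pp'}\lambda^{-1/2}$.

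Multiply $R_{ab}^p$ by a continuous cutoff which is 1 if both $D_{ab}^\pm\le4^k$ and 0 if either exceeds $4^k+1$. The product is a function of $(e^{-D^+},e^{-D^-})\in[0,1]^2$, with a modulus of continuity depending only on $k,p,\eta$. Approximate it to within $1/k$ by a Bernstein polynomial. For $c_{ab}=R_{ab}^p$ the mean defect in (10) is then at most $o(1)+C(k,p,\eta)\lambda^{-1/2}$. Our last condition on $k$ is that $\max_{p\le k}C(k,p,\eta)\lambda^{-1/2}\to0$.

Along a subsequence, $v^T\tilde x_1$, $s(\tilde x_1)$ and the conditional law of $R(\tilde x_1)$ converge jointly in distribution. Almost surely the limiting law is exchangeable, is carried by positive semidefinite arrays, and satisfies (10). So Lemma 5 applies to it, with some $q\in[0,1]$.

*Removing the threshold.* Use $F(y)\le e^{-\beta}+(1-e^{-\beta})1_{y>0}$. For $q<1$, the bounds which Lemma 5 gives for $f_+$ and $f_-$ then average to at most
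$$
\Big\langle\psi\Big(\frac{\vartheta/\sqrt{s+\eta}+\sqrt q\,z}{\sqrt{1-q}}\Big)\Big\rangle_z,\qquad
\psi(y)=\frac12\sum_\pm\ln\big[e^{-\beta}+(1-e^{-\beta})H(\pm y)\big].
$$
The function $\psi$ is even and decreases in $|y|$. So the average is largest at $\vartheta=0$, where it equals $\mathcal E_\beta(q)$. For $q=1$ the same substitution gives $-\beta/2=\mathcal E_\beta(1)$. Hence the limiting conditional mean of $\Psi$ is at most $\Gamma_\beta$. ∎

## 4 The entropy term

We now prove Theorem 1 by exchanging the patterns for a linear random field. This is an interpolation of Guerra's type [8]. As in [11], the structure imposed by a perturbation is used to control the derivative.

Let $Z=\int\nu(dJ)\prod_{\mu\le P}F(J^Tx^\mu)$. Our estimates are uniform in $\nu$, and $Z$ is weakly continuous in $\nu$, so we may assume that $\nu$ has finite support. Suppose first that this support lies in one cell. For a standard Gaussian vector $g$ put
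$$
\varphi(p,t)=\mathbb E\ln\int\nu(dJ)\,e^{\mathcal P(J)+\sqrt{t\hat q}\,g^TW^{1/2}u}\prod_{\mu\le p}F(J^Tx^\mu).
$$
By Jensen's inequality, $\mathcal P$ changes $\varphi$ by $o(N)$.

By Gaussian integration by parts, $\varphi(p+1,t)-\varphi(p,t)-\partial_t\varphi(p,t)$ is an average of the left side of (12) over measures $\rho$ independent of $\mathcal P$. Let $p$ be Poisson with mean $\theta P$, and put $t=(1-\theta)P$. The $\theta$-derivative of the mean of $\varphi(p,t)$ is $P$ times the mean of that expression. Replacing the Poisson number by $P$ at $\theta=1$ costs at most $\beta\sqrt P$. So
$$
\mathbb E\ln Z\le P(\Gamma_\beta+C_F\sqrt\eta)+\mathbb E\ln\int\nu(dJ)\,e^{\sqrt{P\hat q}\,g^TW^{1/2}u}+o(N).
$$

The remaining disorder $g$ is isotropic, so the rotation argument of [16] is available again. By (6) and (7), $\|W^{1/2}u\|\le1+o(1)$. Rotate $g$ at random and move that average inside the logarithm. By Laplace's method on the sphere, the last expectation is at most
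$$
N\max_{0\le y<1}\Big\{\tfrac12\ln(1-y^2)+\sqrt{\alpha\hat q}\,y\Big\}+o(N).
$$
For any $q\in[0,1)$ we have $\ln(1-y^2)\le\ln(1-q)+(q-y^2)/(1-q)$. Maximizing the resulting quadratic in $y$ gives
$$
\frac{\mathbb E\ln Z}N\le\frac12\Big(\frac q{1-q}+\ln(1-q)\Big)+\alpha\Big(\Gamma_\beta+\frac{\hat q}2(1-q)\Big)+\alpha C_F\sqrt\eta+o(1). \tag{13}
$$

It remains to choose $\hat q$. With $\mathcal M=-H'/H$, Gaussian integration by parts gives
$$
-2\mathcal E'(q)=\frac1{1-q}\Big\langle\mathcal M\Big(z\sqrt{\tfrac q{1-q}}\Big)^2\Big\rangle_z .
$$
The function $\mathcal M$ is positive and convex [14]. So the right side increases with $q$, and $\mathcal E$ is concave. Take $\hat q=-2\mathcal E'(q)$. As $\beta\to\infty$, the continuous functions $\mathcal E_\beta$ decrease to $\mathcal E$ on $[0,1]$, with $\mathcal E(1)=-\infty$. By compactness and concavity,
$$
\Gamma_\beta\downarrow\max_{q'}\Big\{\mathcal E(q')-\frac{\hat q}2(1-q')\Big\}=\mathcal E(q)-\frac{\hat q}2(1-q).
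$$
Thus the first two terms of (13) tend to Gardner's functional at $q$.

Choose $q$, $\beta$ and $\delta>0$, depending only on $\alpha$ and $S'$, so that these two terms sum to at most $S'-4\delta$. Then choose $\eta$ with $\alpha C_F\sqrt\eta\le\delta$. For large $N$ we have $\mathbb E\ln Z\le N(S'-2\delta)$. Changing one pattern changes $\ln Z$ by at most $\beta$, so McDiarmid's inequality gives
$$
\Pr\big(\ln Z>N(S'-\delta)\big)\le e^{-2\delta^2N/(\alpha\beta^2)} .
$$

For general $\nu$, $Z$ is a convex combination of $e^{o(N)}$ such partition functions, and a union bound applies. Every $J$ in the set of Theorem 1 has weight at least $e^{-\beta\gamma N}$ in $Z$. So $\gamma=\delta/\beta$ proves the first claim. For the second, take $\nu$ uniform on $\mathbb L$ and $S(\alpha)<S'<-\ln L$. ∎

## 5 Reaching Schläfli's capacity

### 5.1 Inputs on a curve

Let $b=2d+1$, let $\theta$ be uniform on the circle, and put
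$$
\chi(\theta)=(1,\sqrt2\cos\theta,\sqrt2\sin\theta,\dots,\sqrt2\cos d\theta,\sqrt2\sin d\theta).
$$
These inputs are white in $\mathbb R^b$. Their fields are the trigonometric polynomials of degree at most $d$.

**Lemma 7.** *For $\alpha<2$ there are sets $\mathbb L_b$ of at most $9.8^b$ unit vectors such that, with probability tending to 1 as $b\to\infty$, some element correctly classifies $p=\lfloor\alpha b\rfloor$ randomly labelled inputs $\chi(\theta^\mu)$.*

*Proof.* The points cut the circle into gaps of relative lengths $g_i=E_i/\sum_jE_j$, with independent standard exponentials $E_i$. Call a gap active if its ends have different labels. The number $n$ of active gaps is even, and $n/p\to1/2$ in probability. So $n\le2d$ with probability tending to 1.

If each active gap contains exactly one of $a_1,\dots,a_n$, then one of the polynomials $\pm\prod_i\sin((\theta-a_i)/2)$, of degree $n/2$, classifies all points correctly. Draw such a polynomial at random, with a uniform number of zeros in $\{0,2,\dots,2d\}$, independent uniform zeros, and a fair sign. It succeeds with probability at least $n!\prod_{\rm active}g_i/(2d+2)$.

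By Stirling's formula and the law of large numbers,
$$
\Big(n!\prod_{\rm active}g_i\Big)^{-1/n}\to2e^{1+\gamma_E}=9.68\ldots
$$
in probability, where $\gamma_E$ is Euler's constant. Since $n<b$, a list of $\lfloor9.8^b\rfloor$ independent draws contains a solution with probability tending to 1. Fix a list which does at least as well as the average, and normalize its elements. ∎

### 5.2 Positive stability

To prove Theorem 2(i), fix $\alpha'<2$ and $\delta\in(0,1)$ with $\alpha/(1-\delta)<\alpha'$. Divide the coordinates into $B=\lfloor(1-\delta)N/b\rfloor$ blocks of a fixed odd size $b$, and $N_0\sim\delta N$ spare coordinates.

An input equals $\sqrt B\,\chi(\theta)$ in one random block and vanishes in the other blocks. Independently, three distinct random spare coordinates take the values $\pm\sqrt{N_0/3}$, with independent fair signs, and the rest vanish. These inputs are white.

Take $\mathbb L_b$ from Lemma 7 at load $\alpha'$. Call a block good if it receives at most $\alpha'b$ patterns and some $w\in\mathbb L_b$ has $\tau w^T\chi(\theta)\ge\kappa_1$ for all of them. Choose $b$ large and then $\kappa_1\le1$ small, so that for large $N$ the expected number of patterns in bad blocks is below $N_0/200$. Changing one pattern changes this number by at most $2\alpha'b$. So it is below $N_0/100$ with probability tending to 1.

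The spare coordinates are independent of which blocks are bad. The probability that, for some $t$, there are $t$ patterns in bad blocks touching fewer than $2t$ spare coordinates is then at most
$$
\sum_{t\ge1}\binom{\lfloor N_0/100\rfloor}t\binom{N_0}{2t-1}\Big(\frac{2t}{N_0}\Big)^{3t}\le\sum_{t\ge1}\frac{4t}{N_0}\Big(\frac{2e^3}{100}\Big)^t=O(1/N).
$$
Otherwise, by Hall's theorem, each of these patterns can be assigned two of its three spare coordinates, with no coordinate assigned twice.

Use the weights $w/\sqrt B$ in good blocks and 0 in bad ones. On the spare coordinates use $\pm\kappa_1/(4\sqrt{N_0})$, with signs favouring the assigned patterns. A pattern in a bad block then has stability at least $\kappa_1/(4\sqrt3)$. A pattern in a good block has stability at least $\kappa_1/2$.

The weight vector has squared length at most 2, so $\kappa=\kappa_1/10$ works after normalization. The number of possible vectors is at most $(9.8^b+1)^B2^{N_0}\le10^N$. This proves (i).

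For (ii) we may assume $c<1$. Split the coordinates into parts of sizes $N_1=\lfloor cN/2\rfloor$ and $N_2=N-N_1$. With probability $N_i/N$ the input lies in part $i$, and it is scaled by $\sqrt{N/N_i}$. Use the inputs just constructed in the first part and independent fair signs in the second. The result is white, with fourth moment at most $N_1N^2+O(N^2)$.

Since $L>10$, there is $L'>L$ with $10^{c/2}L'^{\,1-c/2}<L$. Choose $\alpha_L<\alpha<\alpha_{L'}$. In each part the load tends to $\alpha$. The first part stores its patterns with fixed positive stability using $10^{N_1}$ vectors, by (i). The second does so using $L'^{N_2}$ vectors, by the consequence of [15] noted in Section 1. The normalized product of the two weight sets proves (ii). ∎

### 5.3 Zero stability?

The capacity bound of Theorem 1 extends to $\kappa=0$ if small fields are rare, in the sense that
$$
\lim_{\kappa\to0}\limsup_{N\to\infty}\max_{J\in\mathbb L}\Pr(|J^T\xi|<\kappa)=0 .
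$$
Indeed, if this maximum is $\pi$, then some $J\in\mathbb L$ has more than $\gamma N$ fields in $(-\kappa,\kappa)$ with probability at most $L^N2^P\pi^{\gamma N}$.

Without such a condition the extension is false. Fix $m$ and take blocks $0,\dots,m$ of odd size $b=N/(m+1)$. An input has a type $j$, uniform in $\{1,\dots,m\}$. It equals $\chi(\theta)/N$ in block $j$ and vanishes in later blocks. In the earlier blocks it points in a uniformly random direction, with the length needed for $\|\xi\|^2=N$. Then (1) holds, and the fourth moment is $O(N^2)$.

Consider the weights $(0,Mw_1,\dots,M^mw_m)$ with $w_j\in\mathbb L_b$. If $M$ grows fast enough with $N$, then with probability tending to 1 every pattern of type $j$ is classified by the sign of $w_j^T\chi(\theta)$. By Lemma 7, fewer than $10^N$ vectors thus reach any given load below $2m/(m+1)$. For large $m$ this exceeds $\alpha_{10}$.

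We have not determined the largest capacity over all white inputs when $L<10$. In particular, it remains open whether the counting bound $\log_2L$ can be approached for $L=2$.

## Appendix: The perturbation

This is the standard argument of [13, Section 3.2], written for our kernels. Let $\mathbb E'$ be the conditional expectation used in Section 3.2. Abbreviate $h=h_{1pp'}$, $\omega=\omega_{1pp'}$ and $b=\lambda2^{-p-p'}$. The covariance of $h$ lies in $[0,1]$ and equals 1 on the diagonal.

Let $\ell(\omega)=\ln\int e^{\mathcal P}d\rho$, for $0\le\omega\le3$. Then $\ell'=b\,\Omega(h)$ and $\ell''=b^2\operatorname{Var}_\Omega h$. Gaussian integration by parts gives $0\le\mathbb E'\ell'\le3b^2$, so
$$
\int_1^2\mathbb E'\operatorname{Var}_\Omega h\,d\omega\le3 .
$$
Only the processes with $j=1$ fluctuate under $\mathbb E'$, so the Poincaré inequality gives $\mathbb E'|\ell-\mathbb E'\ell|\le C\lambda$. By convexity, for $0<\delta\le1$,
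$$
\mathbb E'|\ell'(\omega)-\mathbb E'\ell'(\omega)|\le\mathbb E'\ell'(\omega+\delta)-\mathbb E'\ell'(\omega-\delta)+3C\lambda/\delta .
$$
The integral of the right side over $[1,2]$ is at most $6\delta b^2+3C\lambda/\delta$. With $\delta=\lambda^{-1/2}$, the two estimates give
$$
\int_1^2\mathbb E'\big|h(J^1)-\mathbb E'h(J^1)\big|\,d\omega\le C_{pp'}\lambda^{1/2}.
$$
Another integration by parts shows that the $\mathbb E'$-covariance of $h(J^1)$ and $\phi$ is $-nb\omega$ times the left side of (10). Dividing by $nb\omega$ gives the bound $C_{pp'}\lambda^{-1/2}$, uniformly in $\rho$ and in $|\phi|\le1$.
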